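# Algebraic Multilevel Preconditioning of Optimal Order in $O(\log^* n)$ Parallel Stages

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider symmetric positive definite matrices $A$ of order $n$ that are diagonally dominant, possibly after a diagonal scaling. Nothing is assumed about the graph of $A$ or the size of its entries. It is shown that, for any fixed relative accuracy, $A^{-1}$ has a spectral approximation that can be applied in $O(n)$ operations, arranged in $O(\log^* n)$ consecutive sparse matrix-vector products. With binary operations the parallel time is $O(\log n)$. The operation count and the parallel time are both of optimal order. The number of products cannot be made constant at this cost, even for the one-dimensional Laplacian.

The main step is a two-level theorem. A matrix with $m$ nonzero entries can be reduced to one of order $O(m/q)$, for arbitrarily large $q$, by a fixed number of products of total cost $m(\log q)^{O(1)}$. The results apply to diffusion problems with bounded anisotropy on shape-regular meshes, with arbitrary coefficient jumps between elements. They concern the application of the preconditioner in exact arithmetic; the cost of constructing it is not estimated.

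*Subject Classifications:* 65F08, 65F10, 65N55, 65Y05.

## 1 Introduction

A preconditioner for a sparse matrix of order $n$ is of optimal order if it is spectrally equivalent to the matrix and can be applied in $O(n)$ operations. Axelsson and Vassilevski [3] achieved this for diffusion problems without using elliptic regularity. They factor the stiffness matrix recursively in two by two block form and stabilize the recursion with a polynomial of degree $\nu\ge2$ on each level. Their bounds do not depend on coefficient jumps that are resolved by the coarsest mesh.

The stabilization has a price. With $l$ levels the coarsest one is visited $\nu^{l-1}$ times in succession, so the number of sequential steps is a positive power of $n$. Additive methods avoid these visits but are less robust. The hierarchical basis method [23] deteriorates in three dimensions, and the constants for the BPX method [8, 18] depend on the coefficients and the meshes. In their usual linear-cost implementations, both still pass through about $\log n$ levels in turn. We therefore ask *how many sequential steps a purely algebraic preconditioner of optimal order needs*.

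For general diagonally dominant matrices, Spielman and Teng [22] obtained a solver of nearly linear cost, and Peng and Spielman [19] one with polylogarithmic parallel time. The closest result known to us is that of Lee, Peng and Spielman [15]. They prove the existence of a spectrally equivalent preconditioner with $O(n)$ operations and parallel time $O(\log n(\log\log n)^2)$. It eliminates a fixed fraction of the unknowns on each of logarithmically many levels. Work on the total sequential time including the set-up, such as [14], concerns a measure that we do not treat.

Call one sparse matrix-vector product, acting on any previously computed quantities, a *stage*. Let $\log^*n$ be the number of times the logarithm must be applied to $n$ to reach a value at most one. For positive definite diagonally dominant matrices and a fixed accuracy we prove the following.

- One coarsening step, from $m$ nonzero entries to $O(m/q)$ unknowns, needs a fixed number of stages and $m(\log q)^{O(1)}$ operations. No factor depending on $n$ occurs (Theorem 4.1).
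- There is a preconditioner with $O(n)$ operations, $O(\log^*n)$ stages and parallel time $O(\log n)$ (Theorem 4.2).
- The order of the parallel time is optimal, and with $O(n)$ operations the number of stages cannot be bounded independently of $n$ (Theorem 4.3).

The second statement follows from the first because each coarsening factor can be exponentially larger than the one before. The difficulty lies in the pivot block. In [3] this block is well conditioned, whereas here it has no such property. We choose the coarse level so that the random walk of the pivot block stays in small sets. Its stopping distributions then have small entropy, and this takes the place of a condition number bound.

Several tools are borrowed. The obstacle problem in Lemma 2.1 is the divisible sandpile [16]. Lemma 2.2 combines the connection between small sets and small eigenvalues, as in [2], with the barrier method of [5, 9]. Auxiliary nodes in preconditioners appear in [13]. The use of entropy to control harmonic functions is as in [6], and logarithmic estimates related to Lemma 3.1 appear in [21]. The local spaces follow the pattern of generalized finite elements [4].

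In Sect. 2 we derive the coarse level, and in Sect. 3 we approximate the inverse of the pivot block. Section 4 contains the main theorems. Finite element problems and the limits of the results are discussed in Sect. 5.

## 2 Derivation of the Coarse Level

Let $\mathcal M$ be the class of symmetric positive definite matrices with nonpositive off-diagonal entries and nonnegative row sums. Their inverses are nonnegative. The class is closed under taking principal submatrices $A_B$, taking Schur complements, and adding nonnegative diagonal matrices.

We write $[x]$ for the diagonal matrix with diagonal $x$. For $A\in\mathcal M$, with node set $V$, order $n$ and $m$ nonzero entries, put
$$w_{uv}=-A_{uv}\ (u\ne v),\qquad w_{uu}=0,\qquad c=A\mathbf 1,\qquad A=L+[c].$$
Thus $L$ is a graph Laplacian. We use $\|g\|_A^2=g^TAg$, $\|g\|_c^2=\sum c_ug_u^2$ and the Euclidean norm $|g|$. The sign $\le$ is componentwise and $\preceq$ is the order of quadratic forms. Further, $Y\approx_\varepsilon Z$ means $e^{-\varepsilon}Z\preceq Y\preceq e^{\varepsilon}Z$. All constants implied by $O(\cdot)$ are absolute.

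For a partition $V=F\cup C$, with Schur complement $\Sigma$ on $C$, we have
$$A^{-1}=\begin{bmatrix}A_F^{-1}&0\\0&0\end{bmatrix}+H\Sigma^{-1}H^T,\qquad H=\begin{bmatrix}-A_F^{-1}A_{FC}\\ I\end{bmatrix}.\tag{2.1}$$
Here $H\ge0$, $H\mathbf 1\le\mathbf 1$ and $\|Hy\|_A=\|y\|_\Sigma$. If $\|(\tilde H-H)y\|_A\le\varepsilon\|y\|_\Sigma$ for all $y$, with $\varepsilon\le1$, it follows that
$$\|A^{1/2}(\tilde H\Sigma^{-1}\tilde H^T-H\Sigma^{-1}H^T)A^{1/2}\|\le3\varepsilon.\tag{2.2}$$

We use the *sparsification theorem* of [5]: for $0<\varepsilon<1$, a weighted graph on $n$ nodes with Laplacian $L$ has a reweighted subgraph with $O(n/\varepsilon^2)$ edges and Laplacian $\tilde L\approx_\varepsilon L$. Keeping $[c]$ unchanged gives the same statement for $\mathcal M$.

The *walk* of $A$ moves from $u$ to $v$ with probability $w_{uv}/A_{uu}$ and stops at $u$ with probability $c_u/A_{uu}$. Started at $u$, it visits $v$ on average $(A^{-1})_{uv}A_{vv}$ times. It stops at $j$ with probability
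$$\omega_u(j)=(A^{-1})_{uj}c_j .$$

**Definition 2.1.** Let $D\ge2$ and $0<\theta\le1$. The matrix $A\in\mathcal M$ is *$(D,\theta)$-confined* if its graph is contained in a graph $\mathcal N$ on $V$ with two properties. Every closed neighbourhood in $\mathcal N$ has at most $D$ nodes. The walk started at any $u$ stops, with probability at least $\theta$, before leaving the closed neighbourhood of $u$.

Passing to a principal submatrix or adding a nonnegative diagonal only stops the walk earlier. Both operations therefore preserve confinement.

### The Coupling Weights

We seek a diagonal that is large enough to confine the walk but is dominated by $A$ on every small set.

**Lemma 2.1.** *Let $A\in\mathcal M$ and $K\ge2$. There is a vector $\Delta\ge0$ such that:*

a) *$A_B^{-1}\Delta_B\le2\cdot\mathbf 1$ whenever $|B|\le K/2$;*

b) *every node $u$ lies in a set $B_u$ with $|B_u|\le K$ for which $f=A_{B_u}^{-1}\Delta_{B_u}$ satisfies $f_u=\max f\ge1$.*

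*Proof.* The set $\mathcal C_u=\{o\ge0: Ao\ge e_u-\mathbf 1/K\}$ is nonempty, closed and stable under componentwise minima. Let $o_u$ be its least element, $B_u$ the support of $o_u$, and $r_u=e_u-Ao_u$. By minimality $r_u=1/K$ on $B_u$. Elsewhere $Ao_u\le0$, so $u\in B_u$ and $0\le r_u\le\mathbf 1/K$. Since $\mathbf 1^Tr_u=1-c^To_u\le1$, we have $|B_u|\le K$.

Let $\mathcal O$ have the rows $o_u^T$. Then $R=I-\mathcal OA\ge0$. For $z=A^{-1}\mathbf 1>0$ we have $Rz=z-\mathcal O\mathbf 1<z$, so $R$ has spectral radius less than one.

The vector $(e_u+\sum_vw_{uv}o_v)/A_{uu}$ belongs to $\mathcal C_u$, and hence dominates $o_u$. This says that
$$ARA^{-1}=I-A\mathcal O\ge0 .$$
Therefore $\Delta=\sum_{i\ge0}(I-A\mathcal O)^ic$ is nonnegative. It satisfies $A\mathcal O\Delta=c$, that is, $\mathcal O\Delta=\mathbf 1$.

For any set $B$, extend $f=A_B^{-1}\Delta_B$ by zero. Then $Af\le\Delta$, with equality on $B$. For every node $v$,
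$$f_v=o_v^TAf+r_v^Tf\le1+\mathbf 1^Tf/K,$$
with equality if $B=B_v$. Both assertions follow. □

### The Aggregates

**Lemma 2.2.** *Let $q\ge16$ be an integer and $n\ge20q^2$. Put $\eta=1/(20q^2)$, $t=\lceil\log_2(1/\eta)\rceil$ and $K=2(t+1)\eta^{-2}$, and take $\Delta$ from Lemma 2.1. Then $V$ has a partition into at most $3n/q$ sets $E$ such that, for all $g$,*
$$\sum_E\min_{y\in\mathbb R}\sum_{u\in E}\Delta_u(g_u-y)^2\le\Lambda_0\|g\|_A^2,\qquad 1\le\Lambda_0=O(\log^2q).\tag{2.3}$$

*Proof.* Let $W=(4A+[\Delta])^{-1}[\Delta]$ and $T=W^t$. These matrices are nonnegative with row sums at most one, and $[\Delta]T$ is symmetric.

*Step 1: most columns of $T$ are small.* Call $j$ a hub if more than $K/2$ nodes $u$ satisfy $\max_{0\le i\le t}(W^i)_{uj}>\eta$. There are at most $(t+1)n/\eta$ such pairs $(u,j)$, and hence at most $\eta n$ hubs.

If $j$ is not a hub, put $f_i=(W^ie_j-\eta\mathbf 1)_+$. On the support of $f_{i+1}$,
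$$Af_{i+1}\le AW^{i+1}e_j=\tfrac14[\Delta](W^i-W^{i+1})e_j\le\tfrac14[\Delta]f_i .$$
For $i<t$ this support has at most $K/2$ nodes. Lemma 2.1a gives $\max f_{i+1}\le\frac12\max f_i$. Thus $T_{uj}\le2\eta$ for all $u$, and $\operatorname{tr}T\le3\eta n$.

*Step 2: reduction to a small subspace.* If $[\Delta]x=sAx$, then $Tx=(s/(s+4))^tx$. Let $\mathcal L$ be spanned by these eigenvectors with $s\ge4t$. The corresponding eigenvalues of $T$ are at least $1/e$ and the others are nonnegative, so $\dim\mathcal L\le9\eta n$. On the $A$-orthogonal complement of $\mathcal L$ we have $\|g\|_\Delta^2\le4t\|g\|_A^2$. The left side of (2.3) is the square of a seminorm, so it suffices to prove (2.3) on $\mathcal L$.

Append to $T$ a column that makes every row sum one, and give it the value $g_j=0$. By symmetry and the inequality $s(1-(s/(s+4))^t)\le4t$,
$$\sum_{u,j}\Delta_uT_{uj}(g_u-g_j)^2\le2g^T[\Delta](I-W^t)g\le8t\|g\|_A^2.\tag{2.4}$$
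Split this column and each hub column into $1/\eta$ equal columns, keeping their values $g_j$. Now there are at most $3n$ columns, all entries are at most $2\eta$, and (2.4) still holds.

*Step 3: selection.* Represent quadratic forms on $\mathcal L$ in an $A$-orthonormal basis. We select sets $E$ one at a time, each with a column $j$. Let $Y$ denote the form $\sum_{u\in E}\Delta_u(g_u-g_j)^2$, and let $Z$ be the sum of the forms selected so far. Starting with $Z=0$ and $b=64t$, we maintain
$$Z\prec bI,\qquad \operatorname{tr}(bI-Z)^{-1}\le9\eta n/(64t).\tag{2.5}$$

Suppose the set $U$ of unassigned nodes has more than $n/q$ elements. Put $m_j=\sum_{u\in U}T_{uj}$. The columns with $m_j<2\eta q$ have total mass at most $6\eta qn<|U|/2$. Choose one of the other columns with probability proportional to $m_j$. Include each $u\in U$ in $E$ independently with probability $qT_{uj}/m_j\le1$. By (2.4),
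$$\mathbb E\,Y\preceq\sigma I,\qquad \sigma=16tq/|U| .$$

Let $b'=b+8\sigma$ and $R=(b'I-Z)^{-1}$. Then $\sigma\operatorname{tr}R\le1/8$ by (2.5). By the inequalities of Chebyshev and Markov, each of the conditions
$$|E|\ge q/2,\qquad \operatorname{tr}(RY)\le\tfrac12,\qquad \operatorname{tr}(R^2Y)\le4\sigma\operatorname{tr}R^2$$
fails with probability at most $1/4$. Take an outcome satisfying all three. The second condition gives $Z+Y\prec b'I$ and $(b'I-Z-Y)^{-1}\preceq R+2RYR$. By the third,
$$\operatorname{tr}(b'I-Z-Y)^{-1}\le\operatorname{tr}R+8\sigma\operatorname{tr}R^2\le\operatorname{tr}(bI-Z)^{-1},$$
so (2.5) is preserved.

When $|U|\le n/q$, make the remaining nodes singletons. There are at most $3n/q$ sets in all. The total increase of $b$ is at most $256t\sum|E|/|U|\le256t(1+\ln q)$. □

**Theorem 2.1.** *Let $A\in\mathcal M$, let $q\ge16$ be an integer and let $0<\varepsilon\le\frac12$. There are a matrix $\hat A\in\mathcal M$ on a node set $V\cup V'$, with $O(m)$ nonzero entries, and a set $V''\subset V$, such that*
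$$|V'|+|V''|\le4m/q,\qquad (\hat A^{-1})_V\approx_\varepsilon A^{-1}.$$
*The submatrix $\hat A_{V\setminus V''}$ is $(D,\theta)$-confined with $D=q^{O(1)}$ and $\theta^{-1}=O(\varepsilon^{-1}\log^2q)$. Each of its nodes has at most $D$ neighbours in $\hat A$.*

*Proof.* If $n<20q^2$, take $\hat A=A$, $V'=V''=\emptyset$, and the complete graph for $\mathcal N$.

Otherwise apply Lemma 2.2 and put $\zeta=\varepsilon/\Lambda_0$. Introduce one new unknown $y_E$ for each aggregate on which $\Delta$ is not identically zero. Define $\hat A$ by the form
$$\|g\|_A^2+\zeta\sum_E\sum_{u\in E}\Delta_u(g_u-y_E)^2 .$$
By (2.3), its Schur complement on $V$ lies between $A$ and $(1+\varepsilon)A$.

We have $\hat A_V=A+\zeta[\Delta]$. Take $B=B_u$ and $f$ from Lemma 2.1b. The probabilities that the walk of $\hat A_V$ stops before leaving $B$ form the vector $\hat A_B^{-1}(c+\zeta\Delta)_B$. Since $\hat A_B(f/f_u)\le(1+\zeta)\Delta_B$, its component at $u$ is at least $\zeta/(1+\zeta)\ge\zeta/2$.

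Add to the graph of $A$ the edges from each $u$ to the other nodes of $B_u$. The result has at most $(K+1)m$ edges. Let $V''$ consist of its nodes of degree greater than $2(K+1)q$, so that $|V''|\le m/q$. The subgraph induced on $V\setminus V''$ serves as $\mathcal N$, with $D=2(K+1)q+1$ and $\theta=\zeta/2$. □

## 3 Approximation of the Pivot Block

A *scheme with $d$ stages* computes
$$x_0=b,\qquad x_i=\sum_{j<i}B_{ij}x_j\quad(1\le i\le d),\qquad Bb=x_d,$$
where the $B_{ij}$ are fixed rectangular matrices. Its *size* is their total number of nonzero entries. The *fan-in* of a component is the number of components from which it is computed, and its *fan-out* is the number that use it. Reversing a scheme computes $B^T$ with the same size and number of stages.

We call a scheme *$\ell$-cheap* if it has $O(1)$ stages, size at most $m\ell^{O(1)}$, and fan-in and fan-out at most $\exp(\ell^{O(1)})$. This property is preserved by transposition, by a bounded number of compositions, and by sums of $\ell^{O(1)}$ terms.

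Throughout this section $A$ is $(D,\theta)$-confined and
$$\lambda=16\,\theta^{-1}\ln D .$$
We write $x\lesssim y$ for $x\le\lambda^{O(1)}y$. The distance in $\mathcal N$ is denoted by $\operatorname{dist}$. We put $h_j(u)=\omega_u(j)$, so that
$$(Lh_j)_u=c_u\big((e_j)_u-h_j(u)\big).\tag{3.1}$$

### Entropy Estimates

**Lemma 3.1.** a) *The walk from $u$ reaches a node $v$ with $\operatorname{dist}(u,v)>2i$ with probability at most $(1-\theta)^i$. Moreover $\sum_j\omega_u(j)^{1-2/\lambda}\le\lambda$.*

b) *The vector $\gamma_u=\sum_vw_{uv}\|\omega_u-\omega_v\|_1^2$ satisfies $A^{-1}\gamma\le2\lambda^2\mathbf 1$.*

c) *For $a=(1+1/\lambda)/2$, the componentwise power $h_j^a$ satisfies $(h_j^a)^TLh_j^a\le\lambda c_j$.*

*Proof.* a) Divide the walk into rounds, each ending when it leaves the neighbourhood of the node where that round began. A round moves it by distance at most two and stops it with probability at least $\theta$. This proves the first claim.

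The nodes at distance at most $2i$, excluding those already counted for $i-1$, number at most $D^{2i}$ and carry mass at most $e^{-\theta(i-1)}$. With $s=2/\lambda\le1/2$, concavity gives
$$\sum_j\omega_u(j)^{1-s}\le\sum_{i\ge1}e^{-\theta(i-1)/2}e^{\theta i/4}\le6/\theta\le\lambda .$$

b) By a) and Jensen's inequality, the entropy $\mathcal H_u=-\sum_j\omega_u(j)\ln\omega_u(j)$ is at most $s^{-1}\ln\lambda\le\lambda^2$. Within a connected component of the graph of $A$, all $\omega_u$ have the same support. Using (3.1) we obtain
$$\sum_vw_{uv}\sum_j\omega_v(j)\ln\frac{\omega_v(j)}{\omega_u(j)}=(L\mathcal H)_u+c_u\mathcal H_u+c_u\ln\omega_u(u)\le(A\mathcal H)_u,$$
where the term with $\ln\omega_u(u)$ is omitted if $c_u=0$. By Pinsker's inequality the left side is at least $\gamma_u/2$. Hence $A^{-1}\gamma\le2\mathcal H$.

c) The Cauchy–Schwarz inequality, applied to $\int_y^x at^{a-1}dt$, gives
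$$(x^a-y^a)^2\le\lambda(x-y)(x^{1/\lambda}-y^{1/\lambda})\qquad(x,y\ge0).$$
Summing over the edges gives the bound $\lambda(h_j^{1/\lambda})^TLh_j$. This is at most $\lambda c_j$ by (3.1). □

For a vector $f$, the vector $g=A^{-1}[c]f$ minimizes $g^TLg+\|g-f\|_c^2$. We denote the minimum by $e(f)$.

**Lemma 3.2.** *Let $\mu\ge0$, $A^{-1}\mu\le\Lambda\mathbf 1$ and $g=A^{-1}[c]f$. Then*
$$\sum_{u,j}\mu_u\omega_u(j)(f_j-g_u)^2\le2\Lambda\,e(f),\qquad \sum_{u,j}\mu_u\omega_u(j)(f_j-f_u)^2\le3\Lambda\,f^TLf .$$

*Proof.* The variances $s_u=\sum_j\omega_u(j)(f_j-g_u)^2$ form the vector $s=A^{-1}[c]f^2-g^2$, with componentwise squares. Since $Lg=[c](f-g)$,
$$(As)_u=c_u(f_u-g_u)^2+\sum_vw_{uv}(g_u-g_v)^2 .$$
Hence $\mu^Ts=(A^{-1}\mu)^TAs\le2\Lambda e(f)$.

The second sum equals $\mu^Ts+\|f-g\|_\mu^2$. The nonnegative matrix $A^{-1}[\mu]$ has row sums at most $\Lambda$, so $[\mu]\preceq\Lambda A$. Finally $e(f)\le f^TLf$ and $\|f-g\|_A^2=f^TLA^{-1}Lf\le f^TLf$. □

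### A Partition of Unity

**Lemma 3.3.** *Let $0<\delta\le1$. There are a vector $\mu\ge c$ with $A^{-1}\mu\lesssim\delta^{-2}\mathbf 1$, and nonzero vectors $\phi_Q\ge0$ with sum $\mathbf 1$, whose supports $Q$ we call cells, with the following properties.*

a) *Each node lies in $O(\lambda)$ cells. If $u,v$ lie in one cell, then $\operatorname{dist}(u,v)\le12/\theta$ and $\|\omega_u-\omega_v\|_1\le\delta$.*

b) *$\sum_vw_{uv}(\phi_Q(u)-\phi_Q(v))^2\le\beta^2\mu_u$ for all $u$ and $Q$, where $1\le\beta\lesssim1$.*

c) *If $\langle g\rangle_Q$ is the $\mu$-weighted mean of $g$ over $Q$, then for all $g$,*
$$\sum_Q\sum_{u\in Q}\mu_u(g_u-\langle g\rangle_Q)^2\lesssim g^TLg .$$

The constants in b) and c) do not depend on $\delta$. Put $\mathcal E_Q(g)=\sum_{u\in Q}\sum_vw_{uv}(g_u-g_v)^2$. Parts a) and b) imply, for vectors $z_Q$ supported in $Q$ and for all $g$,
$$\Big\|\sum_Qz_Q\Big\|_A^2\lesssim\sum_Q\|z_Q\|_A^2,\qquad \|\phi_Qg\|_A^2\le3\beta^2\sum_{u\in Q}\mu_ug_u^2+2\mathcal E_Q(g).\tag{3.2}$$
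Taking $g=\mathbf 1$ shows that $\mu(Q)=\sum_{u\in Q}\mu_u>0$, so the means are defined.

*Proof.* Let $c'=\delta^{-2}(c+\gamma)$. The matrix $A'=L+[c']$ is confined. Let $\omega'$ and $\gamma'$ be the corresponding quantities for $A'$, and put
$$\mu=c'+\gamma',\qquad \rho(u,v)=\max\{\delta^{-1}\|\omega_u-\omega_v\|_1,\ \|\omega'_u-\omega'_v\|_1\}.$$
Then $\rho$ is a pseudometric and $\sum_vw_{uv}\rho(u,v)^2\le\mu_u$. Lemma 3.1b gives $A'^{-1}\mu\lesssim\mathbf 1$ and $A^{-1}c'\lesssim\delta^{-2}\mathbf 1$. The matrix $A^{-1}A'$ is nonnegative with row sums $A^{-1}c'$, so $A^{-1}\mu\lesssim\delta^{-2}\mathbf 1$.

If $\rho(u,v)\le1$, the common part of $\omega'_u$ and $\omega'_v$ has mass at least $1/2$. Each has mass less than $1/4$ beyond distance $6/\theta$ from its starting point. Thus $\operatorname{dist}(u,v)\le12/\theta$, and a $\rho$-ball of radius one has at most $e^\lambda$ nodes.

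We use random shifts as in [17, 11]. Give each node $x$ an independent exponential variable $\xi_x$ of rate $4\lambda$, and set
$$a_x(u)=\big(\min\{\xi_x,\tfrac12\}-\rho(x,u)\big)_+,\qquad \chi_x=\min\Big\{1,\ 4\lambda\big(a_x-\max_{x'\ne x}a_{x'}\big)_+\Big\}.$$
An empty maximum is zero. The $\chi_x$ are $8\lambda$-Lipschitz for $\rho$, and their supports are disjoint and have $\rho$-diameter at most one.

Their values at $u$ depend only on the $\xi_x$ with $\rho(x,u)<1/2$. Suppose first that these variables are not truncated. By lack of memory, the largest of the corresponding $a_x(u)$ exceeds all the others by at least $1/(4\lambda)$ with probability $1/e$. Truncation affects them with probability at most $e^{-\lambda}$. Hence some $\chi_x(u)$ equals one with probability at least $1/4$.

Repeat the construction $\lceil4(\lambda+1)\rceil$ times independently. A given node fails in every repetition with probability at most $e^{-\lambda-1}$. This event shares variables with at most $e^\lambda-1$ of the other failure events. The Lovász local lemma [1] states that events of probability at most $p$, each independent of all but $d$ others, can all be avoided if $ep(d+1)\le1$. So there is an outcome in which the sum of all the functions $\chi$ is at least one everywhere. Divide the nonzero functions by this sum. The resulting $\phi_Q$ are $O(\lambda^2)$-Lipschitz, which proves a) and b).

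For c), let $s_u=\sum_j\omega'_u(j)(g_j-g_u)^2$ and $u,v\in Q$. Average the inequality $(g_u-g_v)^2\le2(g_u-g_j)^2+2(g_v-g_j)^2$ over the common part of $\omega'_u$ and $\omega'_v$. This gives $(g_u-g_v)^2\le4(s_u+s_v)$. Multiplying by $\mu_u\mu_v/(2\mu(Q))$ and summing, we find
$$\sum_{u\in Q}\mu_u(g_u-\langle g\rangle_Q)^2\le4\sum_{u\in Q}\mu_us_u .$$
Now sum over $Q$ and apply Lemma 3.2 to $A'$, which has the same Laplacian $L$. □

### Local Approximation

**Lemma 3.4.** *Let $\delta$ and $\mu$ be as in Lemma 3.3. There is a matrix $S$, computed by a $(\lambda/\delta)$-cheap scheme, such that for all $z$ and all $g=A^{-1}[c]f$,*
$$\|Sz\|_A^2\lesssim\delta^{-1/4}|z|^2,\qquad \|g-S[\mu]^{1/2}g\|_A^2\lesssim\delta^{1/4}\|f\|_c^2 .$$

*Proof. Step 1: approximation of the values.* We construct linear maps $E_Q$ of rank at most $r=\lceil\delta^{-3}\rceil$ with
$$\sum_Q\big|([\mu]^{1/2}g)_Q-E_Qf\big|^2\lesssim\delta^{1/2}\|f\|_c^2 .\tag{3.3}$$
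In the sum $g_u=\sum_jh_j(u)f_j$, for $u\in Q$, call $j$ exceptional if $h_j(u)>4\langle h_j\rangle_Q$. Write $\sum'$ for summation over these indices.

Lemma 3.3a gives $\sum'h_j(u)\le\delta$. By Lemma 3.1a and Cauchy–Schwarz, $\sum'h_j(u)^{1-1/\lambda}\le(\delta\lambda)^{1/2}$. For exceptional $j$ and the exponent $a$ of Lemma 3.1c, concavity gives $\langle h_j^a\rangle_Q\le\frac12h_j(u)^a$. Another use of Cauchy–Schwarz yields
$$\Big(\sum\nolimits'h_j(u)f_j\Big)^2\le4(\delta\lambda)^{1/2}\sum_jf_j^2\big(h_j(u)^a-\langle h_j^a\rangle_Q\big)^2 .$$
Multiply by $\mu_u$ and sum over $u\in Q$ and over $Q$. By Lemmas 3.3c and 3.1c the result is $\lesssim\delta^{1/2}\|f\|_c^2$.

The other terms of $([\mu]^{1/2}g)_Q$ can be written as $\Theta_Qf^Q$, where
$$f^Q_j=(\mu(Q)\langle h_j\rangle_Q)^{1/2}f_j,\qquad \Theta_Q(u,j)=\frac{\mu_u^{1/2}h_j(u)}{(\mu(Q)\langle h_j\rangle_Q)^{1/2}} .$$
Entries that are exceptional or have zero denominator are set to zero. The squared Frobenius norm of $\Theta_Q$ is at most four. Truncating its singular value decomposition at rank $r$ therefore gives an error of squared operator norm at most $4\delta^3$. Also $\sum_u\mu_uh_j(u)=c_j(A^{-1}\mu)_j$, so $\sum_Q|f^Q|^2\lesssim\delta^{-2}\|f\|_c^2$. This proves (3.3).

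*Step 2: approximation in energy.* Put
$$a_Q^2=\sum_{u\in Q}\mu_ug_u^2,\qquad b_Q^2=\sum_{u\in Q}c_uf_u^2+\mathcal E_Q(g).$$
Since $\|g\|_A\le\|f\|_c$, we have $\sum_Qb_Q^2\lesssim\|f\|_c^2$. For $\phi=\phi_Q$ there is the identity
$$\|\phi g\|_A^2=\sum_u\phi_u^2g_uc_uf_u+\sum_{\{u,v\}}w_{uv}(\phi_u-\phi_v)^2g_ug_v .$$
Each contributing edge has an endpoint $u\in Q$. Write $g_ug_v=g_u^2+g_u(g_v-g_u)$ and use Lemma 3.3b, $|\phi_u-\phi_v|\le1$ and $c\le\mu$. This gives
$$\|\phi_Qg\|_A^2\le\beta^2a_Q^2+2\beta a_Qb_Q\le2\beta^2\delta^{-1/4}(a_Q^2+\delta^{1/2}b_Q^2).\tag{3.4}$$

Let the vector $\Phi_Qf$ have two blocks. The first is $([\mu]^{1/2}g)_Q$. The second is $\delta^{1/4}$ times the list of linear forms whose squares make up $b_Q^2$. By (3.4), the rule $\iota_Q(\Phi_Qf)=\phi_Qg$ defines a linear map on the range of $\Phi_Q$. Its squared norm, measured in energy, is $\lesssim\delta^{-1/4}$.

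Project the vectors $(E_Qf,0)$ orthogonally onto the range of $\Phi_Q$. They span a space of dimension at most $r$. Let $\Pi_Q$ be the orthogonal projector onto this space. By (3.3) and the bound on $\sum b_Q^2$,
$$\sum_Q|(I-\Pi_Q)\Phi_Qf|^2\lesssim\delta^{1/2}\|f\|_c^2 .$$
The second blocks also have total squared norm $\lesssim\delta^{1/2}\|f\|_c^2$, so
$$\sum_Q\big|\Phi_Qf-\Pi_Q\big(([\mu]^{1/2}g)_Q,0\big)\big|^2\lesssim\delta^{1/2}\|f\|_c^2 .$$

Define $Sz=\sum_Q\iota_Q\Pi_Q(z_Q,0)$. Since $g=\sum_Q\iota_Q\Phi_Qf$, both estimates follow from (3.2). To apply $S$ we form at most $r$ inner products on each cell and then combine at most $r$ vectors supported there. Cells have at most $e^\lambda$ nodes, so this scheme is cheap. □

For the prolongation we also need an estimate in terms of $e(f)$, which can be much smaller than $\|f\|_c^2$.

**Lemma 3.5.** *There is a matrix $J_0$, computed by a $\lambda$-cheap scheme, with $\|J_0f-A^{-1}[c]f\|_A^2\lesssim e(f)$ for all $f$.*

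*Proof.* Take $\delta=1$ in Lemma 3.3 and put $g=A^{-1}[c]f$. Join cell $Q$ to node $j$ with weight
$$z_{Qj}=\sum_{u\in Q,\ \operatorname{dist}(u,j)\le6/\theta}\mu_u\omega_u(j).$$
Then $\sum_jz_{Qj}\ge\mu(Q)/2$. Lemmas 3.2 and 3.3c give
$$\sum_{Q,j}z_{Qj}(f_j-\langle g\rangle_Q)^2\lesssim e(f).$$
Sparsify this bipartite graph with accuracy $1/2$. The new weights $\tilde z_{Qj}$ have $O(\lambda n)$ nonzero values. They satisfy the last estimate as well, and $\sum_j\tilde z_{Qj}\ge\mu(Q)/4$.

Let $y_Q$ be the mean of $f$ with weights $\tilde z_{Qj}$, and put $J_0f=\sum_Qy_Q\phi_Q$. By Jensen's inequality, $\sum_Q\mu(Q)(y_Q-\langle g\rangle_Q)^2\lesssim e(f)$. Apply (3.2) and Lemma 3.3c to $J_0f-g=\sum_Q\phi_Q(y_Q\mathbf 1-g)$. All couplings span distance $O(1/\theta)$, so the scheme is cheap. □

**Theorem 3.1.** *Let $A$ be $(D,\theta)$-confined and $q\ge16$. There is a set $F\subset V$ with $|V\setminus F|\le n/q$ such that, for each $0<\varepsilon\le\frac12$, the following matrices are computed by $(\varepsilon^{-1}\lambda\ln q)$-cheap schemes:*

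a) *a symmetric $X$ with $\|A_F^{1/2}XA_F^{1/2}-I\|\le\varepsilon$;*

b) *a matrix $J$ with $\|Jf-A_F^{-1}[c]f\|_{A_F}^2\le\varepsilon^2e(f)$ for all $f$, where $c$ and $e$ refer to $A_F$.*

*Proof.* We select diagonally dominant blocks as in [15]. Put $N_0=V$. Given $N_k$, take the Schur complement of $A$ on $N_k$ and mark each node independently with probability $1/4$. Keep a marked node if its total coupling to the other marked nodes is at most half its diagonal entry. By Markov's inequality, some outcome keeps a set $E_k$ with $|E_k|\ge|N_k|/8$. Put $N_{k+1}=N_k\setminus E_k$. After $l=O(\log q)$ steps $|N_l|\le n/q$, and we take $F=V\setminus N_l$.

a) Let $G_k$ be the inverse of $A_{V\setminus N_k}$, extended by zero. Then $A_F^{-1}=\sum_{k<l}(G_{k+1}-G_k)$. It suffices to approximate each difference within $\varepsilon/l$ in the norm $\|A^{1/2}\cdot A^{1/2}\|$.

Fix $k$ and apply (2.1) to $A_{V\setminus N_{k+1}}$ with $C=E_k$. This gives
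$$\Gamma:=G_{k+1}-G_k=H\Sigma^{-1}H^T,\qquad 0\le\Gamma\le G_{k+1}.$$
Here $\Sigma$ is the block selected above. Its diagonal $d$ satisfies $\frac12[d]\preceq\Sigma\preceq\frac32[d]$ and $\Sigma\mathbf 1\ge d/2$. Extend $d$ by zero.

The matrix $\tilde A=A_{V\setminus N_{k+1}}+[d]$ is confined and has row sums $\tilde c\ge d$. The vector $\tilde AHy$ equals $(\Sigma+[d])y$ on $E_k$ and vanishes elsewhere. Thus $Hy=\tilde A^{-1}[\tilde c]f$ with $\|f\|_{\tilde c}^2\le5\|y\|_\Sigma^2$.

Apply Lemma 3.4 to $\tilde A$, with $\delta$ a sufficiently high fixed power of $\varepsilon/(l\lambda)$. By (2.2), the matrix
$$SMS^T,\qquad M=[\mu]^{1/2}\Gamma[\mu]^{1/2},$$
approximates $\Gamma$ within $\varepsilon/(2l)$.

It remains to make $M$ sparse. We have $G_{k+1}d=H\Sigma^{-1}d\le2\cdot\mathbf 1$, and therefore
$$G_{k+1}\mu=\tilde A^{-1}\mu+G_{k+1}[d]\tilde A^{-1}\mu\le\Lambda_1\mathbf 1,\qquad \Lambda_1\lesssim\delta^{-2}.$$
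Lemma 3.1a and the Markov property give
$$\sum_{\operatorname{dist}(u,v)>2i}\Gamma_{uv}\mu_v\le(1-\theta)^i\Lambda_1 .$$
By the Schur test, deleting these entries changes $M$ by at most $(1-\theta)^i\Lambda_1$ in norm.

Let $Z$ be the retained part of $[\mu]\Gamma[\mu]$. Then $[Z\mathbf 1]-Z$ is a graph Laplacian bounded by $2\Lambda_1[\mu]$. Replace it by a sparsifier $\tilde L$ of accuracy $\varepsilon_1$. On the support of $\mu$ put
$$\tilde M=[\mu]^{-1/2}([Z\mathbf 1]-\tilde L)[\mu]^{-1/2}.$$
This matrix has $O(n/\varepsilon_1^2)$ nonzero entries, at most $D^{2i}$ in each row, and
$$\|\tilde M-M\|\le((1-\theta)^i+4\varepsilon_1)\Lambda_1 .$$
Choose $i$ and $1/\varepsilon_1$ as sufficiently high fixed powers of $l\lambda/\varepsilon$. By the norm bound on $S$, the matrix $S\tilde MS^T$ approximates $\Gamma$ within $\varepsilon/l$. Let $X$ be the sum of these matrices over $k$.

b) Apply Lemma 3.5 to $A_F$ and put $J=J_0+X([c]-A_FJ_0)$. With $g=A_F^{-1}[c]f$ we have
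$$Jf-g=(I-XA_F)(J_0f-g).$$
It suffices to take $X$ from a) with accuracy $\varepsilon\lambda^{-O(1)}$. □

## 4 The Relative Condition Number and the Number of Stages

We first combine Sects. 2 and 3 into a two-level theorem.

**Theorem 4.1.** *There is an absolute constant $p\ge1$ with the following property. Let $A\in\mathcal M$ have $m$ nonzero entries, let $q\ge16$ be an integer, let $0<\varepsilon\le\frac12$, and put $\ell=\varepsilon^{-1}\ln q$. Then there are $\Sigma\in\mathcal M$ of order at most $5m/q$, possibly empty, and matrices $X\succeq0$ and $P$ such that*
$$X+P\Sigma^{-1}P^T\approx_\varepsilon A^{-1}.$$
*Both $X$ and $P^T$ are computed by schemes with at most $p$ stages, size at most $m\ell^p$ and fan-out at most $\exp(\ell^p)$.*

*Proof.* Apply Theorem 2.1, and then Theorem 3.1 to the confined submatrix, both with accuracy $\varepsilon'=\varepsilon/10$. Here $\lambda=O(\varepsilon^{-1}\log^3q)$. Let $C$ consist of all nodes of $\hat A$ outside the resulting set $F$, so that $|C|\le5m/q$. Let $\Sigma$ and $H$ be as in (2.1) for $\hat A$, and let $c$ be the vector of row sums of $\hat A_F$.

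For $y\in\mathbb R^C$ put $f=-[c]^{-1}\hat A_{FC}y$, with $f_u=0$ where $c_u=0$. The $F$-part of $Hy$ is $\hat A_F^{-1}[c]f$. Each $f_u$ is a weighted mean of the neighbouring coarse values and zero, where zero has weight $(\hat A\mathbf 1)_u$. Jensen's inequality therefore gives
$$e(f)\le\|Hy\|_{\hat A}^2=\|y\|_\Sigma^2 .$$

Define $\tilde Hy=(Jf,y)$ and extend $X$ by zero. By Theorem 3.1 and (2.2),
$$\|\hat A^{1/2}(X+\tilde H\Sigma^{-1}\tilde H^T)\hat A^{1/2}-I\|\le4\varepsilon' .$$
Let $P$ consist of the rows of $\tilde H$ belonging to $V$. Restriction to $V$ gives the asserted approximation.

Apart from copying values, the only operation added to the cheap schemes is multiplication by $\hat A_{CF}[c]^{-1}$. This matrix has $O(m)$ nonzero entries, at most $D$ in each column. □

### The Multilevel Recursion

By *parallel time* we mean the number of steps when each operation is either an addition of two numbers or a multiplication by a stored constant.

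**Theorem 4.2.** *Let $A$ be symmetric positive definite of order $n\ge2$, and suppose that $[z]A[z]$ is diagonally dominant for some $z>0$. For every $0<\varepsilon\le\frac12$ there is a symmetric $B\approx_\varepsilon A^{-1}$, so that $BA$ has spectral condition number at most $e^{2\varepsilon}$, such that:*

a) *$B$ is computed by a scheme of size $n\varepsilon^{-O(1)}$ with $O(\log^*n)$ stages;*

b) *$Bb$ can be evaluated with $n\varepsilon^{-O(1)}$ operations in parallel time $O(\log(n/\varepsilon))$.*

*Proof.* After scaling we may assume that $A$ is diagonally dominant. Following [13], write $A=A'+A''$, where $A''$ contains the positive off-diagonal entries. For $s>0$ the matrix
$$\begin{bmatrix}A'+sI&-A''\\-A''&A'+sI\end{bmatrix}$$
belongs to $\mathcal M$ and acts as $A+sI$ on vectors $(x,-x)$. Taking $s$ small reduces the theorem to the case $A\in\mathcal M$.

a) Put $x_0=C_0/\varepsilon$ and $x_{i+1}=\exp(x_i/(6p))$. The absolute constant $C_0$ is taken large, in particular so that $x_{i+1}\ge x_i^{6p}$. Choose $A_0\approx_{1/x_0}A$ in $\mathcal M$ with $m_0=O(nx_0^2)$ nonzero entries.

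Given $A_i$ with $m_i$ nonzero entries, apply Theorem 4.1 with $q_i=\lceil e^{x_i}\rceil$ and accuracy $1/x_i$. Then $\ell\le x_i^3$. Sparsify the coarse matrix with accuracy $1/x_i$ to obtain $A_{i+1}$. We have $m_{i+1}=O(x_i^2e^{-x_i}m_i)$ and $x_{i+1}^{3p}=e^{x_i/2}$, so
$$m_{i+1}x_{i+1}^{3p}\le m_i,\qquad m_{i+1}\le m_i/2.\tag{4.1}$$

The coarse matrix is empty once $q_i>5n^2$. Since $x_{i+2}\ge e^{x_i}$, this happens after $O(\log^*n)$ levels. Define
$$B_i=X_i+P_iB_{i+1}P_i^T,\qquad B=B_0,$$
omitting the second term on the last level. Because $X_i\succeq0$, the accuracy parameters add. Their sum is at most $5/x_0\le\varepsilon$. By (4.1) the total size is $O(m_0x_0^{3p})$, and each level contributes $O(1)$ stages.

b) Regard the scheme as a directed graph with one arc for each nonzero coefficient. We count its paths from inputs to outputs.

On level $i$, at most $\exp(px_i^{3p})$ such paths start at a given input of $X_i$ or $P_i^T$. The product of these bounds over the levels with $x_i^{3p}\le\ln n$ is $n^{O(1)}$. If $x_i^{3p}>\ln n$, then $x_{i+1}>x_0\ln n$ and the recursion ends by level $i+1$. Thus at most two levels remain. Each has $(n/\varepsilon)^{O(1)}$ paths, by the bounds on its size and stages.

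A complete path descends through some of the $P_i^T$, passes through one $X_i$, and ascends through the $P_i$. Count the first two parts forwards from the input and the last part backwards from the output. This gives $(n/\varepsilon)^{O(1)}$ paths in all. Delete the components that lie on none of them.

By Kraft's inequality, summands available at integer times $t_1,\dots,t_k$ can be added by time $\lceil\log_2\sum2^{t_j}\rceil$ using $k-1$ additions [12]. By induction, a component of stage $i$ that is reached by $\pi$ paths from the inputs is available by time $\log_2\pi+2i$. This proves b). □

### Lower Bounds

The next lemma is a qualitative form of an argument used for superconcentrators of bounded depth [10, 20].

**Lemma 4.1.** *Let $d,C$ be positive integers, let $\eta>0$, and let $\psi$ be a positive increasing function. There is a number $s^*$, independent of $n$, with the following property. Every product of $d$ matrices, each with at most $Cn$ nonzero entries, is a sum $B'+B''+B'''$ where, for some positive integer $s\le s^*$,*

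- *$B'$ has at most $sn$ nonzero entries;*
- *$B''$ has rank at most $n/\psi(s)$;*
- *$B'''$ has at most $\eta n$ nonzero rows.*

*Proof.* For $d=1$ take $s=C$. For $d>1$ write the product as $YZ$, where $Y$ is the leftmost factor. Put $t_0=1$. Given $t_i$, let $s_i^*$ be the bound for $d-1$ factors with the parameter $\eta/(2t_i)$ and the function $2\psi(t_i\,\cdot)$. Choose an integer $t_{i+1}>t_i$ with $t_{i+1}\ge2C\psi(t_is_i^*)$.

For some $i<\lceil2C/\eta\rceil$, the columns of $Y$ whose number of nonzero entries lies in $(t_i,t_{i+1}]$ contain at most $\eta n/2$ such entries altogether. Put their contribution into $B'''$. There are at most $Cn/t_{i+1}$ fuller columns, and we put their contribution into $B''$.

Multiply the rest of $Y$ by the decomposition of $Z$. This increases the number of nonzero entries and of nonzero rows by a factor of at most $t_i$, and it does not increase rank. The three bounds follow. □

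**Theorem 4.3.** *Let $A=\operatorname{tridiag}(-1,2,-1)$ have order $n$, let $\kappa\ge1$, and let $B$ be symmetric with $A^{-1}\preceq B\preceq\kappa A^{-1}$.*

a) *For all $d$ and $C$ there is $n_0(d,C,\kappa)$ such that, for $n\ge n_0$, no scheme with $d$ stages and size at most $Cn$ computes $B$.*

b) *Evaluation of $Bb$ requires parallel time at least $\log_2(n/\kappa)-O(1)$.*

*Proof.* Let $M$ be the least multiple of four greater than $8\kappa$. For an integer $w\ge1$ put $h=Mw$ and $k=\lfloor n/h\rfloor-1$. For $1\le i\le k$ choose nodes $x_i,y_i$ in the window $\{ih,\dots,ih+w-1\}$. We claim that the matrix $(B_{y_ix_j})$ is nonsingular.

For $a\ne0$ let $u=\sum a_ie_{x_i}$ and $v=\sum a_ie_{y_i}$. Test $u$ against the sum of hat functions with centres $x_i$, heights $a_i$ and radius $h/4$. This gives $u^TA^{-1}u\ge h|a|^2/8$. Cauchy–Schwarz on each window gives $(u-v)^TA^{-1}(u-v)\le w|a|^2$. Hence $\|u-v\|_B<\|u\|_B$, so $v^TBu>0$. This proves the claim.

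For $n\ge2M$, take $w=\lfloor n/(2M)\rfloor$ and $a=e_1$. All entries of $B$ within the first window are then positive. Some output therefore depends on at least $w$ inputs, which proves b).

For a), carry all computed quantities along from stage to stage. This writes $B$ as a product of $d$ matrices, each with at most $(2C+1)n$ nonzero entries. Apply Lemma 4.1 with $\eta=1/(8M)$ and $\psi(s)=64M^2s$. Put $w=8Ms$, and choose all $x_i,y_i$ independently and uniformly in their windows. The expected rank of $(B_{y_ix_j})$ is at most
$$\frac{sn}{w^2}+\frac n{\psi(s)}+\frac{\eta n}{w}=\frac{3n}{8h}.$$
This is less than $k$ if $n\ge4h$. Since $h\le8M^2s^*$, we have a contradiction for large $n$. □

## 5 Applications and Conclusions

Consider the diffusion problem
$$-\nabla\cdot a\nabla u=f\ \text{ in }\Omega\subset\mathbb R^s,\qquad u=0\ \text{ on }\partial\Omega,$$
discretized by Lagrange elements of fixed degree on a conforming shape-regular simplicial mesh. Suppose that on each element $T$ the eigenvalues of the symmetric matrix $a(x)$ lie in $[\alpha_T,C_a\alpha_T]$. The positive numbers $\alpha_T$ are arbitrary.

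By scaling to a reference element, the element stiffness matrix is spectrally equivalent to $\alpha_Th_T^{s-2}$ times the Laplacian of the complete graph on its nodes; compare [7]. Assembling these Laplacians and deleting the boundary nodes gives a matrix in $\mathcal M$.

Theorem 4.2 therefore provides a preconditioner with $O(n)$ operations, $O(\log^*n)$ stages and parallel time $O(\log n)$. Its relative condition number depends only on the dimension, the degree, the shape regularity and $C_a$. No nested meshes are required, and the coefficient may jump across every element face. Local refinement is also covered, whereas for the refinement towards a corner considered in [3] the work of the polynomial recursion grows geometrically with the number of levels.

Theorem 4.2 also covers every symmetric positive definite matrix with nonpositive off-diagonal entries, by taking $z=A^{-1}\mathbf 1$. For any matrix in that theorem, take $\varepsilon=1/4$. The basic iteration $x\leftarrow x+B(b-Ax)$ then reduces the error in the energy norm by a factor less than $0.3$. Each step needs $O(m)$ operations and parallel time $O(\log n)$.

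The results are statements about the existence of preconditioners and the cost of applying them. The construction uses obstacle problems, dense factorizations and random selections, and we prove no bound on its cost. The absolute constants are large, and rounding errors are not analysed. Unbounded anisotropy and systems such as elasticity are not covered.

For preconditioners of optimal order on diagonally dominant matrices, the number of stages needed in the worst case tends to infinity and is $O(\log^*n)$. Its exact rate of growth remains open.
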